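# Gaussian Kernels Are Universal for Dimension-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classification problems in $\mathbb R^d$ can be solved from a number of examples that does not depend on $d$. We characterize these problems under a symmetry assumption alone. Take any class of partial concepts that is closed under rotations, under adding irrelevant features, and under setting features to zero. Suppose that in every dimension its VC dimension on the ball of radius $1.01$ is at most $V$.

We prove that on the unit ball every concept is a $2$-Lipschitz function of $Wx$ for some matrix with $\|W\|_F^2=O(V)$. It follows that a Gaussian kernel realizes the class with margin $2^{-O(V)}$. One algorithm, which knows only $V$, agnostically learns all such classes in time $d\cdot(2/\epsilon)^{O(V)}$. Each class can also be learned online with $O(V^2)$ mistakes, and with pure differential privacy from $O(V^2)$ examples. The dependence on $V$ is optimal in all of these bounds.

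For Lipschitz functions on the sphere, rotation invariance alone gives a kernel approximation. Consequently, the distribution-free advantage of a rotation-equivariant learner over kernel regression is bounded independently of the dimension.

## 1 Introduction

A halfspace with margin $\gamma$ on the unit ball of $\mathbb R^d$ can be learned to constant accuracy from $O(1/\gamma^2)$ examples, however large $d$ is. Dimension-free bounds are also known for intersections of halfspaces with margin [AV99], for norm-bounded networks [GRS18], and for all Lipschitz functions of a linear map with bounded Frobenius norm [MS23]. Noise-tolerant algorithms running in time polynomial in $d$ have been found one family at a time, usually by constructing a polynomial or kernel approximation of the concept [SSS11, ZLJ16, GKKT17, CKK+24]. Private learners with dimension-free guarantees have also been designed for particular families [NUZ20, BMS22].

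It is an old question whether a single method covers all such problems, and in particular whether small sample complexity implies a large margin in some kernel. For abstract classes it does not. Ben-David, Eiron and Simon [BES02] showed that most classes of constant VC dimension have no embedding with a large margin. Linear embeddings also fail to account for margin-based learning in abstract spaces [ALMW26]. For partial concept classes, which are the natural language for margin assumptions, even empirical risk minimization can fail [AHHM21].

**Euclidean Concept Classes.** These counterexamples do not address the familiar geometric classes, which have two further properties. They prefer no coordinate system, and they allow features on which the label does not depend. We take this symmetry as the only assumption.

A *partial concept* is a Borel map $h:\mathbb R^d\to\{-1,+1,\star\}$. The value $\star$ marks points, such as those inside the margin, where $h$ is undefined. A *contraction* is a linear map of operator norm at most one.

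**Definition 1.1 (Euclidean Class).** Let $\mathcal H=(\mathcal H_d)_{d\ge1}$, where $\mathcal H_d$ is a set of partial concepts on $\mathbb R^d$. We call $\mathcal H$ *Euclidean* if $h\circ A\in\mathcal H_{d'}$ for every $h\in\mathcal H_d$ and every contraction $A:\mathbb R^{d'}\to\mathbb R^d$.

Every contraction is the isometric embedding $x\mapsto(Ax,(I-A^\top A)^{1/2}x)$ followed by a coordinate projection. The definition therefore asks exactly for closure under rotations, adding irrelevant coordinates, and setting coordinates to zero.

Halfspaces with margin form a Euclidean class, as do arbitrary functions of $k$ of them. So do networks of any architecture with an output margin, when the input enters through a linear layer with bounded row norms or a bounded Schatten norm. The definition itself requires no margin, continuity or computability.

> *Which Euclidean classes have dimension-free sample complexity, and can one efficient algorithm learn all of them?*

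This is the question of [BES02] restricted to classes with Euclidean symmetry. The restriction is our formulation. We give a characterization and show that such an algorithm exists.

### 1.1 Our Results

**Measure of Complexity: VC Dimension on a Ball.** A set is *shattered* if every $\pm1$ labeling of it is realized by some concept. Let $\mathrm{VC}_R(\mathcal H)$ be the supremum, over all dimensions, of the sizes of shattered subsets of the ball of radius $R$ about the origin.

The data will lie in the unit ball. Throughout, $V\ge1$ is an integer upper bound on $\mathrm{VC}_{1+\rho}(\mathcal H)$ for some $\rho\in(0,1]$. In this introduction $\rho=0.01$.

**Remark 1.2.** The slack $\rho>0$ is necessary. Take homogeneous halfspaces in $\mathbb R^2$, defined only on the unit circle, and close them under contractions. Inside the unit ball each concept is a homogeneous halfspace whose domain lies in a plane, so $\mathrm{VC}_1\le2$. The class nevertheless contains thresholds on a continuum, so it has no finite mistake bound.

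#### 1.1.1 Main Results: Structure and Universal Learning

Magen and Shamir [MS23] proved that Lipschitz functions of a linear map with bounded Frobenius norm have dimension-free sample complexity. Our first theorem is a converse.

**Theorem 1.3 (Structure – Informal, see also Theorem 3.1).** *Let $\mathcal H$ be Euclidean. On the part of the unit ball where it is defined, every $h\in\mathcal H$ is a $2$-Lipschitz function of $Wx$ for some matrix $W$ with $\|W\|_F^2=O(V)$.*

For a distribution $D$ of labeled examples, let $\mathrm{opt}=\inf_{h\in\mathcal H_d}\Pr_D[h(x)\ne y]$, where $\star$ counts as an error. For margin classes this is the usual optimal margin error.

**Theorem 1.4 (Universal Learning – Informal, see also Theorem 3.6).** *A Gaussian kernel whose bandwidth depends only on $V$ realizes every Euclidean class with margin $2^{-O(V)}$. There is an algorithm that is given only $V$ and $\epsilon$, and reaches error $\mathrm{opt}+\epsilon$ with $N=(2/\epsilon)^{O(V)}$ examples and $O(dN^2)$ operations.*

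Thus any dimension-free generalization bound for a Euclidean class yields an agnostic learner whose running time is linear in $d$. The learner needs no description of the class and no optimization oracle. Particular classes can have faster algorithms [SSS11, CKK+24], but the general bounds cannot be improved.

**Theorem 1.5 (Lower Bounds – Informal, see also Theorem C.1).** *Some Euclidean class has margin $2^{-\Omega(V)}$ under every kernel. Every learner that is given only $V$ needs $2^{\Omega(V)}$ examples.*

#### 1.1.2 Applications

**Online and Private Learning.** In general, finite VC dimension implies neither online nor private learnability. Alon, Hanneke, Holzman and Moran [AHHM21] asked whether the latter two are equivalent for partial classes, and [FHM+24] proved that private learning implies online learning. For Euclidean classes all three notions agree, at a quadratic cost.

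**Theorem 1.6 (Informal, see also Theorems 4.2 and C.1).** *Every Euclidean class can be learned online with $O(V^2)$ mistakes, and with pure differential privacy from $O(V^2)$ examples. Both bounds are attained.*

These two learners depend on the class and need not be efficient. Combining the results gives the characterization.

**Corollary 1.7.** *For a Euclidean class the following are equivalent, where each is required on every ball about the origin, with bounds independent of $d$.*

1. *The VC dimension is finite.*
2. *The concepts are $2$-Lipschitz functions of linear maps of bounded Frobenius norm.*
3. *A Gaussian kernel realizes the class with positive margin.*
4. *The class is agnostically learnable from a bounded number of examples, in time linear in $d$.*
5. *The class has a finite mistake bound.*
6. *The class is learnable with pure differential privacy.*

**Rotation-Equivariant Algorithms.** For Lipschitz functions on the sphere, rotation invariance in one fixed dimension is enough (Theorem 4.3). This has a consequence for rotation-equivariant algorithms. They include gradient descent on any network whose first layer is fully connected and has i.i.d. centered Gaussian initial weights [Ng04, LZA21].

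**Corollary 1.8 (Informal, see also Corollary 4.4).** *Suppose that a rotation-equivariant algorithm learns an $L$-Lipschitz conditional mean on the sphere to error $\epsilon$ from $n$ examples, under every marginal. Then kernel regression learns it to error $O(\epsilon)$ from $\exp(n\cdot\mathrm{poly}(L/\epsilon))$ examples, regardless of $d$.*

We also close the gap between the upper and lower bounds of [MS23] for Lipschitz functions of Frobenius-bounded maps (Corollary 4.5).

### 1.2 Technical Overview

**From Separation to Random Pairs.** We want a matrix $W$ with $\|W(x^+-x^-)\|\ge1$ for all oppositely labeled points $x^+,x^-$. Minimizing $\|W\|_F^2$ is a semidefinite program. If its value is large, duality gives a random oppositely labeled pair whose difference has a small second moment in every direction.

**Decoupling the Pairs.** From that distribution we select $V+1$ pairs. Up to a small error, the two points of a pair differ only in a subspace orthogonal to all the other pairs. Contractions can then switch the pairs independently, and so shatter $V+1$ points.

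A partial concept may have no continuity at all, so the small error cannot be ignored. We absorb it exactly with irrelevant coordinates. This requires control of the error in operator norm, which we obtain without logarithmic loss from the barrier method of Batson, Spielman and Srivastava [BSS12].

**From Separation to Density Ratios.** Gaussian noise of scale $\sigma$ moves $Wx$ by about $\sigma\|W\|_F$ in any dimension. A suitable extension of the concept is therefore almost unchanged by smoothing. As in Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [CKK+24], a change of measure moves $x$ out of the smoothed function and into a Gaussian density ratio. They approximate the ratio by a polynomial. Here it serves directly as a feature map, namely the classical one for the exponential kernel. The role of the Frobenius norm parallels that of Hilbert–Schmidt operators in Sazonov's theorem on characteristic functionals [Saz58].

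**Sketching a Sample.** For online and private learning we show that $O(V)$ examples, each stored in $O(V)$ bits, suffice for prediction. The sketch is a random projection followed by randomized rounding, as in [AK17]. Enumerating all sketches gives a small probabilistic representation in the sense of [BNS13].

## 2 Preliminaries and Notation

**Notation.** We write $\mathbb B_d$ for the unit ball, $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the standard basis vectors, and $\mathcal N$ for the standard Gaussian. The matrix with columns $x_1,\dots,x_n$ is denoted $X$, and likewise for other letters.

Let $\phi$ map $\mathbb B_d$ into the unit ball of a Hilbert space. It *realizes $\mathcal H_d$ with margin $\gamma$* if for each $h\in\mathcal H_d$ there is $w$ with $\|w\|\le1$ and $h(x)\langle w,\phi(x)\rangle\ge\gamma$ wherever $h(x)\ne\star$.

The *Littlestone dimension* is the largest depth of a complete binary tree, with nodes labeled by points of $\mathbb B_d$, in which every root-to-leaf sequence of labels is realized by a concept. It equals the optimal deterministic mistake bound, also for partial classes [AHHM21].

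**Fact 2.1 ([SB14, Chapter 14]).** For losses that are convex and $\kappa$-Lipschitz on the unit ball of a Hilbert space, $N$ steps of projected stochastic subgradient descent give expected excess risk at most $\kappa/\sqrt N$.

**Fact 2.2 ([HLW94]).** Let $\mathcal B\subseteq\{\pm1\}^n$ have VC dimension at most $V$. There are maps $\pi_i:\{\pm1\}^{[n]\setminus\{i\}}\to\{\pm1\}$ such that each $b\in\mathcal B$ has $\pi_i(b_{-i})\ne b_i$ for at most $V$ indices $i$.

**Fact 2.3 ([Ver18, Theorems 4.4.5 and 4.6.1]).** There is a constant $C\ge1$ such that, for $k\ge n$, each of the following holds with probability at least $1-2e^{-n}$.

1. A $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries has all singular values within $C\sqrt{n/k}$ of $1$.
2. A $k\times n$ matrix with independent centered entries bounded by $a$ has norm at most $Ca\sqrt k$.

## 3 Universal Learning of Euclidean Classes

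We prove the structure theorem in Section 3.1, turn it into a kernel approximation in Section 3.2, and give the algorithm in Section 3.3.

### 3.1 Structure: Separation by a Frobenius-Bounded Map

**Theorem 3.1.** *Let $\mathcal H$ be Euclidean with $\mathrm{VC}_{1+\rho}(\mathcal H)\le V$. For every $h\in\mathcal H_d$ there is a matrix $W$ with $\|W\|_F^2\le1600(V+1)/\rho^4$ such that*
$$\|W(x^+-x^-)\|\ge1\qquad\text{whenever } x^\pm\in\mathbb B_d \text{ and } h(x^\pm)=\pm1 .$$

This implies Theorem 1.3. If $S$ is the image under $W$ of the positive points of $\mathbb B_d$, then $h(x)=\max\{-1,\,1-2\,\mathrm{dist}(Wx,S)\}$ wherever $h$ is defined in $\mathbb B_d$.

The proof uses two lemmas. The first is purely geometric, and we prove it in Appendix A.

**Definition 3.2 (Decoupled Pairs).** Pairs $(x_i^+,x_i^-)$, $i\in[n]$, are *$\eta$-decoupled* if there are mutually orthogonal subspaces $U_0,\dots,U_n$ and decompositions
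$$x_i^\pm=p_i+u_i^\pm+q_i^\pm,\qquad p_i\in U_0,\quad u_i^\pm\in U_i,$$
such that for every $b\in\{\pm1\}^n$ the matrix $E_b$ with columns $q_i^{b_i}$ has $\|E_b\|\le\eta$. The same pair may occur more than once.

**Lemma 3.3 (Separation or Decoupling).** *Let $\mathcal P\subseteq\mathbb B_d\times\mathbb B_d$, $n\ge1$ and $\eta\in(0,1]$. At least one of the following holds.*

1. *There is $W$ with $\|W\|_F^2\le100n/\eta^4$ and $\|W(x^+-x^-)\|\ge1$ for all $(x^+,x^-)\in\mathcal P$.*
2. *There are $n$ pairs from $\mathcal P$ that are $\eta$-decoupled.*

The second lemma says that irrelevant coordinates absorb any perturbation of small operator norm.

**Lemma 3.4 (Lifting).** *Let $\mathcal H$ be Euclidean, let $r,s>0$, and let $y_1,\dots,y_n$ have norm at most $r$. Let $\mathcal B$ consist of all $b\in\{\pm1\}^n$ for which there are $h\in\mathcal H$ and points $x_1,\dots,x_n$ with $h(x_i)=b_i$ and*
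$$\|Xc\|\le\|Yc\|+s\|c\|\qquad\text{for all }c\in\mathbb R^n. \tag{1}$$
*Then $\mathcal B$ has VC dimension at most $\mathrm{VC}_{r+s}(\mathcal H)$.*

*Proof.* Put $R=r+s$ and $\tilde y_i=(\sqrt{R/r}\,y_i,\ \sqrt{Rs}\,e_i)$. Then $\|\tilde y_i\|^2\le Rr+Rs=R^2$. By Cauchy–Schwarz,
$$(\|Yc\|+s\|c\|)^2\le\Big(\frac rR+\frac sR\Big)\Big(\frac Rr\|Yc\|^2+Rs\|c\|^2\Big)=\|\tilde Yc\|^2 .$$
Take $b\in\mathcal B$ with its $h$ and $X$. By (1), the map $\tilde Yc\mapsto Xc$, extended by zero on the orthogonal complement of its domain, is a contraction $A$. The concept $h\circ A\in\mathcal H$ gives $\tilde y_i$ the label $b_i$. The points $\tilde y_i$ do not depend on $b$, so they realize all of $\mathcal B$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.3 to the set of pairs in $\mathbb B_d$ with $h(x^\pm)=\pm1$, taking $n=V+1$ and $\eta=\rho/2$. The first alternative is the theorem. Suppose that the second holds.

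Let $\tau_i=\max_\pm\|u_i^\pm\|$ and $y_i=(p_i,\tau_ie_i)\in\mathbb R^{d+n}$. Each $q_i^\pm$ has norm at most $\eta$, so
$$\|y_i\|=\max_\pm\|p_i+u_i^\pm\|\le1+\eta .$$
For all $b$ and $c$, orthogonality gives
$$\Big\|\sum_ic_i(p_i+u_i^{b_i})\Big\|^2=\Big\|\sum_ic_ip_i\Big\|^2+\sum_ic_i^2\|u_i^{b_i}\|^2\le\|Yc\|^2 .$$
Since $\|E_b\|\le\eta$, the points $x_i^{b_i}$ satisfy (1) with $s=\eta$. Their labels are $b$. Lemma 3.4 with $r=1+\eta$ now says that $\{\pm1\}^{V+1}$ has VC dimension at most $V$, a contradiction. ∎

### 3.2 Kernel Approximation: Separated Functions

For $\sigma>0$, let
$$\Lambda_x(z)=\exp\Big(\frac{x\cdot z}{\sigma}-\frac{\|x\|^2}{2\sigma^2}\Big)$$
be the density of $\mathcal N(x/\sigma,I)$ with respect to $\mathcal N$. We view $\Lambda_x$ as a vector in $L^2(\mathcal N)$. The Gaussian moment generating function and a change of measure give, for every bounded Borel $g$,
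$$\langle\Lambda_x,\Lambda_{x'}\rangle=e^{x\cdot x'/\sigma^2},\qquad \mathbf E_{z\sim\mathcal N}[g(x+\sigma z)]=\langle g(\sigma\,\cdot),\Lambda_x\rangle . \tag{2}$$

**Proposition 3.5.** *Let $\Omega\subseteq\mathbb B_d$, $f:\Omega\to[-1,1]$, $B>0$ and $\|W\|_F\le B$. Suppose that $|f(x)-f(x')|\le\beta$ whenever $\|W(x-x')\|<1$. For $\epsilon\in(0,1)$, set $\sigma^{-2}=16B^2\ln(4/\epsilon)$. Then there is $w\in L^2(\mathcal N)$ with $\|w\|\le1$ such that $F(x)=\langle w,\Lambda_x\rangle$ satisfies $|F|\le1$ everywhere and $|F-f|\le\beta+\epsilon$ on $\Omega$.*

*Proof.* Fix a dense sequence $a_1,a_2,\dots$ in $\Omega$. For $u\in\mathbb R^d$, let $g(u)=f(a_j)$ for the first $j$ with $\|W(u-a_j)\|<1/2$, and let $g(u)=0$ if there is no such $j$. This function is Borel and bounded by one. Take $w=g(\sigma\,\cdot)$. By (2), $F(x)=\mathbf E[g(x+\sigma z)]$, so $|F|\le1$.

Let $x\in\Omega$ and suppose that $\sigma\|Wz\|<1/2$. By density, the index $j$ exists for $u=x+\sigma z$. It satisfies $\|W(x-a_j)\|<1$, and so $|g(u)-f(x)|\le\beta$.

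It remains to bound the probability of the other case. The variable $\|Wz\|^2/B^2$ is a combination of squared standard Gaussians with nonnegative weights of sum at most one. By convexity, $\mathbf E\exp(\|Wz\|^2/(4B^2))\le\mathbf E\,e^{z_1^2/4}=\sqrt2$. Hence
$$\Pr[\sigma\|Wz\|\ge1/2]\le\sqrt2\exp\Big(-\frac1{16\sigma^2B^2}\Big)\le\frac\epsilon2 .$$
On this event $|g(u)-f(x)|\le2$, so it contributes at most $\epsilon$. ∎

### 3.3 An Efficient Universal Algorithm

**Theorem 3.6.** *Let $\mathcal H$ be Euclidean with $\mathrm{VC}_{1+\rho}(\mathcal H)\le V$.*

1. *For some $\sigma$ depending only on $V$ and $\rho$, the Gaussian kernel $\exp(-\|x-x'\|^2/(2\sigma^2))$ realizes every $\mathcal H_d$ with margin $2^{-O(V/\rho^4)}$.*
2. *There is an algorithm that is given only $V$, $\rho$ and $\epsilon\in(0,1)$, with the following guarantee. For every distribution on $\mathbb B_d\times\{\pm1\}$, it draws $N=(2/\epsilon)^{O(V/\rho^4)}$ examples, performs $O(dN^2)$ arithmetic operations and exponentials, and outputs a classifier with expected error at most $\mathrm{opt}+\epsilon$.*

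*Proof.* By Theorem 3.1, Proposition 3.5 applies to each $h\in\mathcal H_d$ on its domain in $\mathbb B_d$, with $\beta=0$ and $B^2=1600(V+1)/\rho^4$.

For the first claim take $\epsilon=1/2$. By (2), $\phi(x)=e^{-\|x\|^2/(2\sigma^2)}\Lambda_x$ is a feature map of the Gaussian kernel. On the domain of $h$ in $\mathbb B_d$,
$$h(x)\langle w,\phi(x)\rangle\ge\tfrac12e^{-1/(2\sigma^2)}=2^{-O(B^2)} .$$

For the second claim, minimize $\mathbf E|\langle w,\Lambda_x\rangle-y|$ over $\|w\|\le1$ by projected stochastic subgradient descent. The loss is $\kappa$-Lipschitz with $\kappa=e^{1/(2\sigma^2)}=(4/\epsilon)^{8B^2}$. By Fact 2.1, $N=\lceil\kappa^2/\epsilon^2\rceil$ steps give a function $\hat F$ with expected excess loss at most $\epsilon$. Every iterate is a linear combination of the sampled vectors $\Lambda_{x_i}$, so by (2) a step costs $O(dN)$ operations.

Following [KKMS08], output $\mathrm{sign}(\hat F(x)-t)$ for $t$ uniform in $[-1,1]$. This errs on $(x,y)$ with probability at most $|\hat F(x)-y|/2$.

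Fix $h\in\mathcal H_d$ and its approximation $F$. The quantity $|F(x)-y|/2$ is always at most $1$, and it is at most $\epsilon/2$ when $h(x)=y$. The expected error of the output is therefore at most
$$\tfrac12\mathbf E|F(x)-y|+\tfrac\epsilon2\le\Pr[h(x)\ne y]+\epsilon .$$
Taking the infimum over $h$ finishes the proof. ∎

## 4 Applications to Other Learning Models

**Online and Private Learning.** Both results come from a short random list of hypotheses that is drawn without looking at the data. We construct it in Appendix B.

**Proposition 4.1.** *Let $\mathcal H$ be Euclidean with $\mathrm{VC}_{1+\rho}(\mathcal H)\le V$, and let $\alpha\in(0,1/2)$. For every $d$ there is a random list $\mathcal L$ of classifiers $\mathbb B_d\to\{\pm1\}$, always of size*
$$|\mathcal L|\le\exp\big(O(V^2\alpha^{-2}\rho^{-2}\log(2/\rho))\big),$$
*such that for every $h\in\mathcal H_d$ and every distribution $\mu$ on its domain in $\mathbb B_d$,*
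$$\mathbf E_{\mathcal L}\min_{g\in\mathcal L}\Pr_{x\sim\mu}[g(x)\ne h(x)]\le\alpha .$$

**Theorem 4.2.** *Under the same assumptions, $\mathcal H_d$ has Littlestone dimension $O(V^2\rho^{-2}\log(2/\rho))$ on $\mathbb B_d$. For fixed $\rho$ and fixed accuracy, confidence and privacy parameters, it is learnable in the realizable case with pure differential privacy from $O(V^2)$ examples.*

*Proof.* Consider a shattered tree of depth $T$ and a uniformly random path in it. Apply Proposition 4.1 with $\alpha=1/8$ to the uniform distribution on the nodes of the path. By averaging and Markov's inequality, there is a fixed list $\mathcal L$ such that, for at least half of the paths, some member makes at most $T/4$ mistakes.

For a fixed classifier, the mistakes along a random path are independent fair coins. It makes at most $T/4$ of them with probability at most $e^{-T/8}$. Hence $|\mathcal L|e^{-T/8}\ge1/2$, that is, $T\le8\ln(2|\mathcal L|)$.

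For private learning with error $\epsilon$ and failure probability $\delta$, draw $\mathcal L$ with $\alpha=\epsilon\delta/4$. With probability at least $1-\delta/2$ it contains a classifier of error at most $\epsilon/2$. For fixed parameters, the exponential mechanism agnostically learns a finite class $\mathcal L$ with pure differential privacy from $O(\log|\mathcal L|)$ examples [KLN+11]. Run it with excess error $\epsilon/2$ and failure probability $\delta/2$. The list is independent of the data, so the whole procedure is private. ∎

*Proof of Corollary 1.7.* Rescaling the input preserves Definition 1.1. Hence (1) implies the other statements by Theorems 3.1, 3.6 and 4.2. Statement (2) implies (3) by Proposition 3.5, as in the proof of Theorem 3.6. Statement (3) implies (5) by the perceptron bound. Each of (4), (5) and (6) implies (1), because shattering $n$ points forces $\Omega(n)$ examples or mistakes. ∎

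**Rotation-Equivariant Algorithms.** A class of real functions *$\epsilon$-shatters* $x_1,\dots,x_n$ if there are levels $t_i$ such that, for every $b\in\{\pm1\}^n$, some function $f_b$ in the class has $b_i(f_b(x_i)-t_i)\ge\epsilon$ for all $i$.

**Theorem 4.3.** *Let $f:S^{d-1}\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let $\epsilon\in(0,1)$. Suppose that $\{f\circ O: O\text{ orthogonal}\}$ does not $\epsilon$-shatter $V+1$ points. Then there is $w$ with $\|w\|\le1$ such that $|f(x)-\langle w,\Lambda_x\rangle|\le5\epsilon$ on the sphere. The bandwidth depends only on $V,L,\epsilon$ and satisfies $\sigma^{-2}=O(V(L/\epsilon)^8\log(2/\epsilon))$.*

*Proof.* Apply Lemma 3.3 to the pairs on the sphere with $f(x^+)-f(x^-)\ge4\epsilon$, taking $n=V+1$ and $\eta=(\epsilon/(4L))^2$. In the first alternative, Proposition 3.5 with $\beta=4\epsilon$ gives the theorem. Suppose that the second holds.

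Both norms $\|p_i+u_i^\pm\|$ lie in $[1-\eta,1+\eta]$. So $\|u_i^+\|^2$ and $\|u_i^-\|^2$ differ by at most $4\eta$, and $\|u_i^+\|$ and $\|u_i^-\|$ differ by at most $2\sqrt\eta$.

Given $b$, define an orthogonal map $O_b$ as follows. On each $U_i$ with $i\ge1$, it sends the direction of $u_i^+$ to that of $u_i^{b_i}$, and it is the identity if either vector is zero. On the orthogonal complement of these subspaces it is the identity. Then
$$\|O_bx_i^+-x_i^{b_i}\|\le2\sqrt\eta+2\eta\le\epsilon/L,$$
so $f(O_bx_i^+)$ is within $\epsilon$ of $f(x_i^{b_i})$. The functions $f\circ O_b$ thus $\epsilon$-shatter $x_1^+,\dots,x_n^+$ at the levels $t_i=(f(x_i^+)+f(x_i^-))/2$, a contradiction. ∎

An algorithm is *rotation-equivariant* if, for every orthogonal $O$, its output on the sample $(Ox_i,y_i)_i$, composed with $O$, has the same law as its output on $(x_i,y_i)_i$.

**Corollary 4.4.** *Let $f:S^{d-1}\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let labels $y\in\{\pm1\}$ have $\mathbf E[y\mid x]=f(x)$. Suppose that, under every marginal, a rotation-equivariant algorithm uses $n\ge1$ examples and outputs $\hat f$ with $\mathbf E|\hat f(x)-f(x)|\le\epsilon/4$, where $\epsilon\in(0,1)$. Then kernel regression attains expected absolute error $6\epsilon$ under every marginal, from $\exp(O(n(L/\epsilon)^8\log(2/\epsilon)))$ examples.*

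*Proof.* By equivariance, the algorithm has the same guarantee for every $f\circ O$. Suppose that these functions $\epsilon$-shatter $m$ points. Use the uniform marginal on those points and the target $f_b$ for a uniform $b$. The guesses $\mathrm{sign}(\hat f(x_i)-t_i)$ are wrong on at most a quarter of the coordinates of $b$ in expectation.

By Fano's inequality for each coordinate and concavity of the binary entropy $H$, the guesses carry at least $(1-H(1/4))m\ge m/6$ bits about $b$. The instances are independent of $b$, and the labels carry at most $n$ bits. Thus $m\le6n$, and Theorem 4.3 applies with $V=6n$.

Finally, on $\|w\|\le1$ the squared loss of $\langle w,\Lambda_x\rangle$ is $2\kappa(\kappa+1)$-Lipschitz, where $\kappa=e^{1/(2\sigma^2)}$. By Fact 2.1, the stated number of examples gives excess risk $\epsilon^2$. The expected squared distance to $f$ is then at most $26\epsilon^2$. ∎

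**Lipschitz Functions of Frobenius-Bounded Maps.** Consider the functions $x\mapsto\psi(Wx)$ on $\mathbb B_d$, where $\psi$ is $1$-Lipschitz, $\psi(0)=0$ and $\|W\|_F\le B$. Magen and Shamir [MS23, Theorems 1 and 2] place their sample complexity between $\exp(\Omega(B^2/\epsilon^2))$ and $(B/\epsilon)^{O(B^2/\epsilon^2)}$. The lower bound is the correct one.

**Corollary 4.5.** *This class has Rademacher complexity at most $\epsilon$ on any $m\ge(2B/\epsilon)^2e^{4B^2/\epsilon^2}$ points.*

*Proof.* Clip $\psi$ to $[-B,B]$, which does not change $\psi(Wx)$ on $\mathbb B_d$. Take $\sigma=\epsilon/(2B)$. The function $\mathbf E\,\psi(W(x+\sigma z))$ is within $\sigma B=\epsilon/2$ of $\psi(Wx)$. By (2) it equals $\langle w,\Lambda_x\rangle$ with $\|w\|\le B$. These linear functions have Rademacher complexity at most $Be^{1/(2\sigma^2)}/\sqrt m\le\epsilon/2$. ∎

## 5 Conclusion and Open Problems

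Under Euclidean symmetry, dimension-free learnability always comes from separation by a linear map of bounded Frobenius norm, and one kernel method exploits it for every class. We leave three questions open.

First, what is the optimal dependence on $\rho$ in Theorem 3.1, and on $L/\epsilon$ in Theorem 4.3? Our lower bounds address only $V$.

Second, the lower bounds are proved for $\rho=0.01$. Do they persist when the VC dimension is measured on a ball of any fixed radius?

Third, is there a similar characterization on the $\ell_1$ or $\ell_\infty$ ball, where there are far fewer isometries?

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.

[ALMW26] Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. Preprint, 2026.

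[AV99] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. FOCS 1999.

[BES02] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.

[BMS22] R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. NeurIPS 2022.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[CKK+24] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.

[FHM+24] S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Ramsey theorems for trees and a general "private learning implies online learning" theorem. FOCS 2024.

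[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

[FX15] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.

[GKKT17] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT 2017.

[GRS18] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.

[HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[LZA21] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR 2021.

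[MS23] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS 2023.

[Ng04] A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML 2004.

[NUZ20] H. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.

[Saz58] V. Sazonov. A remark on characteristic functionals. Theory Probab. Appl., 1958.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[SSS11] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[ZLJ16] Y. Zhang, J. Lee, M. Jordan. ℓ1-regularized neural networks are improperly learnable in polynomial time. ICML 2016.

## A Details of Section 3

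We use the upper barrier step of [BSS12], stated for positive semidefinite increments. For a symmetric $k\times k$ matrix $A$, call $(A,a)$ *safe* if $A\prec aI$ and $\mathrm{tr}\,(aI-A)^{-1}\le1$. The pair $(0,k)$ is safe.

**Lemma A.1.** *For every safe pair $(A,a)$ there is a linear functional $\ell$, nonnegative on positive semidefinite matrices and with $\ell(I)<2$, such that $(A+M,a+1)$ is safe whenever $M\succeq0$ and $\ell(M)<1$.*

*Proof.* Let $R=((a+1)I-A)^{-1}$ and
$$\ell(M)=\mathrm{tr}(RM)+\frac{\mathrm{tr}(R^2M)}{\mathrm{tr}(R^2)} .$$
For $t>0$ we have $\frac1{t+1}+\frac1{(t+1)^2}\le\frac1t$. Summing over the eigenvalues of $aI-A$ gives $\mathrm{tr}R+\mathrm{tr}R^2\le1$. In particular $\ell(I)<2$.

Suppose that $M\succeq0$ and $\ell(M)<1$, and put $\theta=\mathrm{tr}(RM)<1$. The eigenvalues of $Z=R^{1/2}MR^{1/2}$ lie in $[0,\theta]$. Hence $A+M\prec(a+1)I$, and
$$((a+1)I-A-M)^{-1}=R^{1/2}(I-Z)^{-1}R^{1/2}\preceq R+\frac{RMR}{1-\theta}.$$
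The condition $\ell(M)<1$ says that $\mathrm{tr}(R^2M)/(1-\theta)<\mathrm{tr}R^2$. So the trace of the right side is at most $\mathrm{tr}R+\mathrm{tr}R^2\le1$. ∎

*Proof of Lemma 3.3.* If $\mathcal P$ is empty, take $W=0$. Otherwise let $\lambda=\eta^4/(100n)$, and write $v=x^+-x^-$ for the difference of a pair.

**Duality.** Let $\mathcal K$ be the convex hull of the matrices $vv^\top$ over $\mathcal P$. The set $\{M\succeq0:\mathrm{tr}M=1\}$ is compact and convex, so the minimax theorem gives
$$\max_{M\succeq0,\ \mathrm{tr}M=1}\ \inf_{K\in\mathcal K}\mathrm{tr}(MK)=\inf_{K\in\mathcal K}\|K\| .$$
If this value is at least $\lambda$, then $W=(M/\lambda)^{1/2}$ for a maximizer $M$ satisfies the first alternative. Otherwise there is a finitely supported random pair from $\mathcal P$ with $\mathbf E[vv^\top]\preceq\lambda I$. We select $n$ decoupled pairs from its support.

**The decomposition.** Let $m=\lceil48n/\eta^2\rceil$ and $\Sigma=\mathbf E[x^+x^{+\top}+x^-x^{-\top}]$, so that $\mathrm{tr}\,\Sigma\le2$. Let $U_0$ be spanned by the top $\min(m,d)$ eigenvectors of $\Sigma$, and let $P$ be the projection onto it. On $U_0^\perp$ we have $\Sigma\preceq(2/m)I$.

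Suppose that $i-1$ pairs have been chosen. Let $\Pi_i$ be the projection onto $T_i=U_1\oplus\dots\oplus U_{i-1}\subseteq U_0^\perp$. Once the $i$th pair is chosen, define
$$p_i=\tfrac12P(x_i^++x_i^-),\qquad u_i^\pm=(I-P-\Pi_i)x_i^\pm,\qquad q_i^\pm=\pm\tfrac12Pv_i+\Pi_ix_i^\pm,$$
and $U_i=\mathrm{span}(u_i^+,u_i^-)$. Then $x_i^\pm=p_i+u_i^\pm+q_i^\pm$, and $U_i$ is orthogonal to $U_0,\dots,U_{i-1}$.

**The selection.** Identify $U_0$ isometrically with a subspace of $\mathbb R^m$. Identify the increasing spaces $T_i$ with subspaces of $\mathbb R^{2n}$, extending the isometry at each step. We maintain a safe pair in each of these two spaces, starting from $(0,m)$ and $(0,2n)$.

At step $i$, associate with the random pair the matrices
$$M=\frac{Pvv^\top P}{4\lambda},\qquad M'=\frac m8\,\Pi_i\big(x^+x^{+\top}+x^-x^{-\top}\big)\Pi_i .$$
Both have expectation at most $I/4$. If $\ell,\ell'$ are the functionals of Lemma A.1 for the two current safe pairs, then $\mathbf E[\ell(M)+\ell'(M')]<1$. Choose $(x_i^+,x_i^-)$ in the support with $\ell(M)+\ell'(M')<1$, and update both safe pairs.

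After $n$ steps the two barriers are $m+n$ and $3n$. Therefore
$$\Big\|\sum_iPv_iv_i^\top P\Big\|\le4\lambda(m+n),\qquad\Big\|\sum_i\sum_\pm\Pi_ix_i^\pm x_i^{\pm\top}\Pi_i\Big\|\le\frac{24n}m .$$

**The error.** Fix $b$. The matrix $E_b$ is the sum of the matrix with columns $b_iPv_i/2$ and the matrix with columns $\Pi_ix_i^{b_i}$. Their ranges are orthogonal. Using $m+n\le50n/\eta^2$, we get
$$\|E_b\|^2\le\lambda(m+n)+\frac{24n}m\le\frac{\eta^2}2+\frac{\eta^2}2 .$$
So the pairs are $\eta$-decoupled. ∎

## B Details of Section 4

*Proof of Proposition 4.1.* With $C$ from Fact 2.3, set
$$n=\lceil4V/\alpha\rceil,\qquad\eta=\rho/5,\qquad k=\lceil C^2n/\eta^2\rceil,\qquad a=\eta/(C\sqrt k).$$
The only randomness in the list is a $k\times d$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries.

**Sketches.** To sketch $x$, round each coordinate of $Gx$ independently and without bias to an adjacent multiple of $a$. If the result has norm greater than $1+2\eta$, replace it by zero.

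Every sketch lies in the set $\mathcal S$ of points of $a\mathbb Z^k$ with norm at most $1+2\eta$. The cubes of side $a$ centered at these points have disjoint interiors and lie in the ball of radius $3$. That ball has volume at most $(3\sqrt{2\pi e/k})^k$. Hence $\ln|\mathcal S|=O(k\log(2/\rho))$.

**The list.** For $S=(s_1,\dots,s_n)\in\mathcal S^n$, let $\mathcal B(S)$ be the set of Lemma 3.4 with
$$y_i=\frac{s_i}{1-\eta},\qquad r=\frac{1+2\eta}{1-\eta},\qquad s=\frac\eta{1-\eta}.$$
Since $r+s\le1+\rho$, it has VC dimension at most $V$. Fix predictors $\pi_1^S,\dots,\pi_n^S$ for it by Fact 2.2.

The list has one classifier for each position $i\in[n]$ and each choice of sketches $s_{-i}$ and labels $b_{-i}$ at the other positions. On input $x$, let $s_i$ be a random sketch of $x$. The classifier returns the more likely value of $\pi_i^S(b_{-i})$, with ties resolved as $+1$. There are at most $n(2|\mathcal S|)^n$ classifiers, which gives the size bound.

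**Accuracy.** Draw $x_1,\dots,x_n$ independently from $\mu$, put $b_j=h(x_j)$, and sketch the points with independent roundings. Let $E$ be the $k\times n$ matrix of rounding errors. By Fact 2.3, with probability at least $1-4e^{-n}$, both of the following hold:

- $G$ preserves all norms on the span of the $x_j$ within a factor $1\pm\eta$;
- $\|E\|\le\eta$.

On this event no sketch is replaced by zero, so $S=GX+E$. For every $c$,
$$\|Xc\|\le\frac{\|GXc\|}{1-\eta}\le\frac{\|Sc\|+\eta\|c\|}{1-\eta}.$$
Thus $b\in\mathcal B(S)$. For a uniform position $i$, since $n\ge8$,
$$\Pr[\pi_i^S(b_{-i})\ne b_i]\le\frac Vn+4e^{-n}\le\frac{V+1}{n}\le\frac\alpha2 .$$
Taking the more likely value over the rounding of $x_i$ at most doubles this probability. The point $x_i$ is independent of $(G,i,s_{-i},b_{-i})$. So the classifier indexed by $(i,s_{-i},b_{-i})$ has expected error at most $\alpha$, and so does the best classifier in the list. ∎

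## C Lower Bounds for Euclidean Classes

**Theorem C.1.** *There is a constant $C_0$ such that the following hold for every $k\ge1$.*

1. *Some Euclidean class with $\mathrm{VC}_{1.01}\le C_0k$ has, on the unit ball, margin at most $2^{-k/2}$ under every feature map and Littlestone dimension at least $k^2$. Learning it with pure differential privacy takes $\Omega(k^2)$ examples.*
2. *Any algorithm with expected error below $1/4$ in the realizable case for all Euclidean classes with $\mathrm{VC}_{1.01}\le C_0k$ uses more than $2^{k-1}$ examples.*

By Proposition 3.5, the margin bound also shows that $\|W\|_F^2=O(V)$ is optimal in Theorem 3.1.

The proof places a finite class on a set of points so rigid that closing under contractions adds little VC dimension. Given distinct unit vectors $c_1,\dots,c_N\in\mathbb R^D$, view each $h\in\{\pm1\}^N$ as a partial concept defined only on these vectors. A class $\mathcal G\subseteq\{\pm1\}^N$ then generates the Euclidean class $\overline{\mathcal G}=\{h\circ A:h\in\mathcal G,\ \|A\|\le1\}$.

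**Lemma C.2 (Rigid Embedding).** *For every $N\ge2$ there are unit vectors $c_1,\dots,c_N$ such that every $\mathcal G\subseteq\{\pm1\}^N$ satisfies $\mathrm{VC}_{1.01}(\overline{\mathcal G})=O(\mathrm{VC}(\mathcal G)+\log N)$.*

*Proof.* Let $D=\lceil16\ln N\rceil$, and draw the $c_j$ independently and uniformly from $\{\pm1/\sqrt D\}^D$. For a fixed vector $v$, the event $\|c_j-v\|\le1/2$ implies $v\ne0$ and $c_j\cdot v/\|v\|\ge\sqrt3/2$. By Hoeffding's inequality it has probability at most $e^{-3D/8}$. We claim that with positive probability:

- **(i)** vectors with different indices are at distance greater than $1/2$;
- **(ii)** no contraction $T$ of $\mathbb R^D$ satisfies $\|Tc_j-c_{j'}\|\le1/4$ for $10D$ pairs $(j,j')$ whose $20D$ indices are all distinct.

Since $N^2\le e^{D/8}$, property (i) fails with probability at most $e^{-D/4}<1/2$. For (ii), take a $1/4$-net of the contractions in operator norm, of size at most $9^{D^2}$. A violation gives an element of the net with all $10D$ distances at most $1/2$. Disjoint pairs are independent, so this has probability at most
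$$9^{D^2}\big(N^2e^{-3D/8}\big)^{10D}\le(9e^{-2.5})^{D^2}<1/2 .$$
Fix vectors with both properties.

Suppose that $\overline{\mathcal G}$ shatters points $x_1,\dots,x_n$ of norm at most $1.01$. For each $b\in\{\pm1\}^n$ there are a contraction $A_b$, a map $j_b:[n]\to[N]$ and $h_b\in\mathcal G$ with $A_bx_i=c_{j_b(i)}$ and $h_b(j_b(i))=b_i$.

If a contraction $A$ maps $x_i$ to a unit vector $c$, then
$$\|x_i-A^\top c\|^2=\|x_i\|^2-2+\|A^\top c\|^2\le1.01^2-1<1/16 .$$
So for all labelings $a,b$ and all $i$,
$$\|A_bA_a^\top c_{j_a(i)}-c_{j_b(i)}\|\le1/4. \tag{3}$$
If $j_a(i)=j_a(i')$, then (3) and (i) give $j_b(i)=j_b(i')$, and hence $b_i=b_{i'}$, for every $b$. This forces $i=i'$. Thus every $j_a$ is injective.

Fix $a$. For a given $b$, consider the pairs $(j_a(i),j_b(i))$ with unequal entries. By injectivity, each shares an index with at most two others. We can therefore choose a third of them with all indices distinct. By (3) and (ii), there are fewer than $30D$ such pairs.

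It follows that every $b\in\{\pm1\}^n$ is within Hamming distance $30D$ of $(h(j_a(i)))_{i\le n}$ for some $h\in\mathcal G$. Let $t=30D+\mathrm{VC}(\mathcal G)$. If $n\ge t$, the Sauer–Shelah lemma and the size of a Hamming ball give $2^n\le(en/t)^{2t}$. Hence $n\le10t$. ∎

*Proof of Theorem C.1.* For the first claim, index $N=k2^k$ points by $(j,t)\in[k]\times\{0,1\}^k$. Let $\mathcal G$ consist of:

- the $2^k$ parities $(j,t)\mapsto(-1)^{a\cdot t}$;
- all functions that, on each block $j$, are a threshold in the lexicographic order of $t$.

Each family has VC dimension at most $k$, so $\mathrm{VC}(\mathcal G)=O(k)$. Lemma C.2 gives $\mathrm{VC}_{1.01}(\overline{\mathcal G})=O(k)$.

For the margin we use the spectral argument of [For02]. Let $M=2^k$. The matrix $((-1)^{a\cdot t})_{a,t}$ has operator norm $\sqrt M$. If vectors $w_a,\phi_t$ of norm at most one realize the parities on one block with margin $\gamma$, then
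$$\gamma M^2\le\sum_{a,t}(-1)^{a\cdot t}\langle w_a,\phi_t\rangle\le\sqrt M\cdot M .$$
So $\gamma\le2^{-k/2}$.

Binary search in each block in turn gives a shattered tree of depth $k^2$. For a finite class of total concepts, learning with pure differential privacy at constant parameters requires a number of examples at least proportional to the Littlestone dimension [FX15]. A private learner for $\overline{\mathcal G}$ is also one for $\mathcal G$, so it needs $\Omega(k^2)$ examples.

For the second claim take $N=2^k$. By Lemma C.2, every single labeling of $c_1,\dots,c_N$ generates a Euclidean class with $\mathrm{VC}_{1.01}=O(k)$. The algorithm must succeed on all of them. Choose the labeling uniformly at random and use the uniform marginal on the $c_j$. With at most $N/2$ examples, at least half of the points are unseen, so the expected error is at least $1/4$. ∎
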